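\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\calH}{{\cal H}}
\newcommand{\calF}{{\cal F}}
\newcommand{\der}{\Rightarrow^{*}}

\begin{document}

\title{Hagedorn Transitions of Context-Free Codes for the Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the partition function $Z(\beta)=\sum_x2^{-\beta\ell(x)}$ of a code for
the integers whose set of codewords is context-free. The grammar may be
ambiguous, so $Z$ need not be algebraic in $2^{-\beta}$ and the classical
singularity analysis does not apply. We prove that for every infinite
context-free language, $-Z'(\beta)\ge c(\beta-\beta_c)^{-1/2}$ near the critical
point $\beta_c$. Hence the mean energy always diverges there, the canonical and
micro-canonical ensembles are equivalent at all energies above the ground state,
and no context-free language has $\lambda^nn^{-\kappa+o(1)}$ words of length $n$
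with $\lambda>1$ and $\kappa>3/2$. For binary prefix codes with an irreducible
grammar, of any ambiguity, we prove the matching converse: either $\beta_c<1$, or
the codewords of length at least $n$ have Kraft sum of exact order $n^{-1/2}$.
If such a code has $\ell(x)=\log x+(\kappa+o(1))\log\log x$, then $\kappa=3/2$,
the value attained by the Wallace tree code. Finally, we show that the critical
point of any context-free language can be computed to any prescribed accuracy
from its grammar.
\end{abstract}

\section{Introduction}

The Kraft--McMillan inequality forces the $x$th shortest word of a uniquely
decodable binary code to have length $\ell(x)\ge\log x$. Merhav \cite{Merhav}
took this lower bound as an energy function. The resulting partition function is
$\zeta(\beta)$, which has a Hagedorn transition at $\beta=1$. He showed that the
energy variance diverges like $(\beta-1)^{-2}$ and that the canonical and
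micro-canonical ensembles are equivalent at every finite energy.

As he points out, no code has these lengths. For a real code the partition
function is finite at $\beta=1$, and the Kraft--McMillan inequality says nothing
about its derivatives. They are governed by the second term in
\begin{equation}
\label{kappa}
\ell(x)=\log x+(\kappa+o(1))\log\log x ,
\end{equation}
which is the price of making the codewords self-delimiting. Every $\kappa\ge1$
is possible. The Elias codes $\delta$ and $\omega$ have $\kappa=2$ and $\kappa=1$
\cite{Elias}, and the Wallace tree code has $\kappa=3/2$ \cite{WP,AKS}. When
$\kappa>2$ the mean energy stays bounded, so high energies correspond to no
temperature. The universality of the Hagedorn behavior, about which
\cite{Merhav} asks, therefore needs some structure in the code.

We show that it is enough for the codewords to be recognizable by a machine with
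one stack, that is, to form a context-free language. For \emph{unambiguous}
grammars the critical behavior is well understood. The generating function is
algebraic \cite{CS}. Irreducible nonlinear systems have a square-root
singularity, by the Drmota--Lalley--Woods theorem \cite[Sec.~VII.6]{FS}. In
general the exponents belong to an explicit set of dyadic rationals \cite{BD},
which for codes leaves only $\kappa=1+2^{-k}$, $k\ge1$. Related tail bounds hold
for probabilistic pushdown automata \cite{BKKV}.

All these results count derivations, whereas a partition function counts words.
An ambiguous grammar may give one word exponentially many derivations, and the
generating function of the words can be transcendental \cite{Flajolet}. It is
known that their number grows either polynomially or exponentially
\cite{Incitti,BG}, but we know of no earlier bound on the critical exponent. We
prove three results, none of which restricts ambiguity.

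\begin{enumerate}
\item \emph{A universal bound on the critical exponent} (Sec.~3). Every infinite
context-free language satisfies $-Z'(\beta)\ge c(\beta-\beta_c)^{-1/2}$ near
$\beta_c$. The exponent is best possible. This extends the ensemble equivalence
of \cite{Merhav} to all context-free codes and forces $\kappa\le3/2$ in
(\ref{kappa}). It also gives a counting criterion that rules out
context-freeness itself, where the criteria of \cite{Flajolet,BD} rule out only
unambiguous grammars.

\item \emph{The square-root law for irreducible prefix codes} (Sec.~4). For a
binary prefix code with an irreducible grammar and $\beta_c=1$, this bound is
tight up to a constant factor. The energy variance is of order
$(\beta-1)^{-3/2}$, and the only possible value in (\ref{kappa}) is
$\kappa=3/2$. Nondeterminism cannot improve on the coefficient of the Wallace
code within this class.

\item \emph{The Hagedorn temperature is computable} (Sec.~5). For any
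context-free grammar with an infinite language, the words of length at most $3n$
generated by its variables determine $\beta_c$ within an explicit error
$O(n^{-1}\log n)$. Computability was known for unambiguous grammars
\cite{Kuich}, and it fails for context-sensitive ones \cite{Kaminger}.
\end{enumerate}

The first result adapts the tree-graph inequalities of percolation and branched
polymers \cite{AN,BFG} to parse trees. The second needs a different idea, because
overcounting gives an inequality in only one direction. We use the prefix
condition to build a nested family of stopping times, which takes the place of
the unique parse tree.

One question is left open. We do not determine whether a prefix code can reach
$\kappa=1$ with a grammar that is both ambiguous and reducible.

\section{Background on Context-Free Codes}

Throughout, $\log=\log_2$. The letters $c,C$ denote positive constants that
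depend only on the grammar and may change from line to line, and $f\asymp g$
means $cg\le f\le Cg$.

Let $L$ be an infinite set of nonempty words over an alphabet of $q$ letters,
with $a_n$ words of length $n$. List its words in order of non-decreasing length,
and let $\ell(x)$ be the length of the $x$th word. With the energy
$\calH(x)=\ell(x)\ln2$, the partition function and its critical point are
\[
Z(\beta)=\sum_xe^{-\beta\calH(x)}=\sum_na_n2^{-\beta n},\qquad
\beta_c=\limsup_{n\to\infty}\frac{\log a_n}{n}.
\]
The mean energy is $\epsilon(\beta)=-Z'(\beta)/Z(\beta)$. For a set $F$ of binary
words, its \emph{mass} is the Kraft sum $\mu(F)=\sum_{w\in F}2^{-|w|}$. A
uniquely decodable binary code has $\mu(L)\le1$ and hence $\beta_c\le1$. It can
satisfy $\ell(x)\sim\log x$ only if $\beta_c=1$.

We call the code \emph{context-free} if the set $L$ is. All grammars are taken in
Chomsky normal form without useless variables. Thus each rule has the form
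$X\to YY'$ or $X\to a$, each variable $X$ generates a nonempty language $L(X)$,
and the start variable $S$ satisfies $S\der uXv$ for some words $u,v$. Let $r$ be
the number of variables and let $w_X$ be a shortest word of $L(X)$. Fix $d$ such
that, for every $X$, we have $|w_X|\le d$ and can choose $|uv|\le d$.

A variable $X$ is \emph{recursive} if $X\der uXv$ with $uv$ nonempty. The grammar
is \emph{irreducible} if, for any two recursive variables $X,Y$, there are words
$u,v$ with $X\der uYv$. The basic example is the Wallace code,
\[
X\to0\mid1XX ,
\]
whose normal form is irreducible. Its words are counted by the Catalan numbers,
so $\ell(x)=\log x+\frac32\log\log x+O(1)$.

\section{The Partition Function of a Context-Free Code}

\subsection{A Differential Inequality}

\noindent{\bf Theorem 1.} {\em For every infinite context-free language there is
a constant $c>0$ such that
\begin{equation}
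\label{main1}
\sum_nn\,a_n2^{-\beta n}\ge\frac{c}{\sqrt{\beta-\beta_c}},\qquad
\beta_c<\beta\le\beta_c+1 .
\end{equation}}

\noindent{\em Proof.} Put $\beta_1=\beta_c+1$. For $N\ge1$ and real
$\beta\le\beta_1$, let
\[
\chi_N(\beta)=\sum_X\ \sum_{w\in L(X),\ |w|\le N}|w|\,2^{-\beta|w|}.
\]
This is the total weight of the \emph{marked words} $(X,w,i)$, where $w\in L(X)$,
$|w|\le N$, $1\le i\le|w|$, and the weight is $2^{-\beta|w|}$.

Now take $w\in L(X)$ with $|w|\le N$ and two marked positions $i<j$. Fix one
parse tree of $w$, and let $W\to YY'$ be the rule at the lowest common ancestor of
the two marks. Then
\[
w=u\,y\,y'\,v,\qquad X\der uWv,\quad y\in L(Y),\quad y'\in L(Y'),
\]
with one mark in $y$ and the other in $y'$. Record $W$ and the three marked words
\[
(X,\ uw_Wv,\ |u|+1),\qquad(Y,\ y,\ i-|u|),\qquad(Y',\ y',\ j-|uy|).
\]
All three have length at most $N$, since $|w_W|\le|yy'|$. The record determines
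$(X,w,i,j)$. The weight of $w$ is $2^{\beta|w_W|}$ times the product of the three
weights. Hence
\[
\sum_X\sum_w\binom{|w|}2\,2^{-\beta|w|}\le r2^{\beta_1d}\chi_N(\beta)^3 .
\]
Some variable generates a single letter, so $\chi_N\ge2^{-\beta_1}$ and
$\chi_N\le4^{\beta_1}\chi_N^3$. Using $m^2=m+2\binom m2$ and $\ln2<1$, we get
\[
-\chi_N'(\beta)\le M\chi_N(\beta)^3,\qquad M=4^{\beta_1}+2r2^{\beta_1d}.
\]
Thus $(\chi_N^{-2})'\le2M$, uniformly in $N$. For
$\beta'<\beta_c<\beta\le\beta_1$ this gives
\[
\chi_N(\beta)^{-2}\le\chi_N(\beta')^{-2}+2M(\beta-\beta').
\]
As $N\to\infty$ we have $\chi_N(\beta')\to\infty$. Letting
$\beta'\uparrow\beta_c$ afterwards yields
$\chi_\infty(\beta)\ge[2M(\beta-\beta_c)]^{-1/2}$.

Finally, each $L(X)$ injects into $L$ by a map $w\mapsto uwv$ with $|uv|\le d$.
So $\chi_\infty(\beta)$ is at most $r2^{\beta_1d}$ times the left side of
(\ref{main1}). $\Box$

\medskip
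The theorem covers languages whose asymptotics no unambiguous grammar can
produce. For example, take the words $y\#x$ in which $y\in\{2,3,4\}^k$ for some
$k$ and $x\in\{0,1\}^*$ contains the run $0^k$. This language is context-free. A
random binary word of length at most $n$ contains $0^k$ with probability at most
$\min\{1,n2^{-k}\}$. For $k=\lfloor\log n\rfloor$ and length $n-k-1$, the
probability is bounded below. Summing over $k$ gives
$a_n\asymp2^nn^{\log(3/2)}$, with an irrational exponent.

\subsection{Code Lengths and Equivalence of Ensembles}

\noindent{\bf Corollary 1.} {\em Every infinite context-free language satisfies
\begin{equation}
\label{limsup}
\limsup_{n\to\infty}\ n^{3/2}a_n2^{-\beta_cn}>0 .
\end{equation}
If $\beta_c>0$, then $\beta_c\ell(x)\le\log x+\frac32\log\log x+C$ for infinitely
many $x$.}

\medskip
\noindent{\em Proof.} If (\ref{limsup}) failed, the left side of (\ref{main1})
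would be $o((\beta-\beta_c)^{-1/2})$. Now take a large $n$ with
$a_n\ge c2^{\beta_cn}n^{-3/2}$, and let $x=a_1+\cdots+a_n$. Then $\ell(x)=n$ and
$\beta_cn\le\log x+\frac32\log n+C$. The last inequality also gives
$\log n\le\log\log x+C$. $\Box$

\medskip
A context-free code with $\ell(x)\sim\log x$ is therefore automatically within a
constant of the Wallace code, or better, infinitely often. In particular, no
choice of codewords with the lengths of the Elias $\delta$ code is context-free.
The corollary also applies outside coding. For instance, there are
$\asymp12^nn^{-5/2}$ rooted planar maps with $n$ edges \cite{Tutte}, so no
context-free language, however ambiguous, has their counting sequence.

For the thermodynamic consequence, let $\Omega_N(\epsilon,\eta)$ be the number of
$N$-tuples of integers whose average energy is within $\eta$ of $\epsilon$. As in
\cite{Merhav}, the micro-canonical entropy $s(\epsilon)$ is the common limit, as
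$\eta\downarrow0$, of the upper and lower limits of
$N^{-1}\ln\Omega_N(\epsilon,\eta)$.

\medskip
\noindent{\bf Corollary 2.} {\em For every infinite context-free language,
$\epsilon(\beta)$ is a decreasing bijection from $(\beta_c,\infty)$ onto
$(\calH(1),\infty)$. On this energy range, $s$ exists, is strictly concave, and
satisfies $s(\epsilon(\beta))=\beta\epsilon(\beta)+\ln Z(\beta)$.}

\medskip
\noindent{\em Proof.} We have $\epsilon'(\beta)=-\mathrm{Var}_\beta(\calH)<0$, and
$\epsilon(\beta)\to\calH(1)$ as $\beta\to\infty$. If $Z(\beta_c)<\infty$,
Theorem~1 shows that $\epsilon(\beta)\to\infty$ as $\beta\downarrow\beta_c$. If
$Z(\beta_c)=\infty$, the same holds because the monotone function
$\epsilon=-(\ln Z)'$ is not integrable at $\beta_c$.

The rest is the argument of \cite[Sec.~3.2]{Merhav}. Under the product Gibbs law
at $\beta$, the shell around $\epsilon=\epsilon(\beta)$ has probability tending to
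one. Each of its points has probability between
$Z(\beta)^{-N}e^{-N\beta(\epsilon+\eta)}$ and
$Z(\beta)^{-N}e^{-N\beta(\epsilon-\eta)}$. This gives the formula for $s$. It
follows that $s'(\epsilon(\beta))=\beta$, so $s'$ is strictly decreasing. $\Box$

\section{The Square-Root Law for Irreducible Prefix Codes}

\noindent{\bf Main message.} A prefix code with an irreducible grammar either
wastes a fixed fraction of its bits, or has the same critical exponents as the
Wallace code.

\medskip
\noindent{\bf Theorem 2.} {\em Let $L$ be an infinite binary prefix code generated
by an irreducible context-free grammar, possibly ambiguous. Then either
$\beta_c<1$, or
\begin{equation}
\label{main2}
\sum_{m\ge n}a_m2^{-m}\asymp n^{-1/2},\qquad n\ge1 .
\end{equation}}

The proof is given in Appendix~A. Its idea is to feed the grammar fair random
bits. Wherever a recursive variable may begin, we try to read a word derived from
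it, and we make further attempts inside that one. The prefix condition lets us
arrange that a successful attempt is followed at once by a fresh attempt, which
must stop before the enclosing one can stop. If long successful attempts were too
likely, many of them would be nested around a given point. One of the fresh
attempts that follow them would then be very long. Balancing these two effects
gives the exponent $1/2$.

\medskip
\noindent{\bf Corollary 3.} {\em Under the assumptions of Theorem~2, suppose that
$\beta_c=1$. Then, as $\beta\downarrow1$,
\[
\epsilon(\beta)\asymp(\beta-1)^{-1/2},\qquad
\mathrm{Var}_\beta(\calH)\asymp(\beta-1)^{-3/2}.
\]
Moreover, $\ell(x)\ge\log x+\frac32\log\log x-C$ for infinitely many $x$. If
(\ref{kappa}) holds, then $\kappa=3/2$.}

\medskip
\noindent{\em Proof.} By (\ref{main2}), for a large constant $T$ the words with
lengths in $[n,Tn)$ have mass $\asymp n^{-1/2}$. Summing over these ranges gives
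$\sum_mm^ka_m2^{-\beta m}\asymp(\beta-1)^{1/2-k}$ for $k=1,2$. Since
$Z(\beta)\asymp1$, the first two claims follow.

If $\ell(x)-\log x-\frac32\log\log x$ tended to $-\infty$, then
$\sqrt n\sum_{x\ge2^n}2^{-\ell(x)}$ would tend to infinity. This contradicts
(\ref{main2}), because $\ell(x)\ge\log x$. The last claim now follows with
Corollary~1. $\Box$

\medskip
Two examples show the scope of Theorem~2. First, it applies to codes that have no
unambiguous grammar. Take an inherently ambiguous context-free language
$G\subseteq\{a,b\}^*$ with context-free complement \cite{HU}, and put
$\phi(a)=10$, $\phi(b)=11$. Define codewords recursively as the words
\[
\phi(\sigma_1)x_1\cdots\phi(\sigma_k)x_k\,0\,e,\qquad k\ge0,
\]
where the $x_i$ are codewords, and $e$ is an arbitrary bit if
$\sigma_1\cdots\sigma_k\in G$ and is empty otherwise. This is a prefix code with
an irreducible grammar. On fair bits it describes a critical branching process,
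so $\beta_c=1$. Setting every $x_i$ equal to a fixed codeword recovers $G$, by a
quotient by the word $00$ and an inverse homomorphism. Both operations preserve
unambiguity \cite{GU}, so the code is inherently ambiguous.

Second, irreducibility cannot be dropped. This is shown by the familiar
construction of trees of trees \cite{FS,BD}. Let $L_0$ consist of the empty word,
and let
\[
L_{k+1}=L_k\,(0\cup1L_{k+1}L_{k+1}).
\]
These are prefix codes for $k\ge1$. With $y=2^{1-\beta}Z_k(\beta)$ we have
$Z_{k+1}=(1-\sqrt{1-y^2})/y$. Hence $1-Z_k(\beta)\asymp(\beta-1)^{2^{-k}}$ for
$k\ge1$, which is incompatible with (\ref{main2}) when $k\ge2$.

\section{Computing the Hagedorn Temperature}

Let $A_m$ be the number of pairs $(X,w)$ with $w\in L(X)$ and $|w|=m$. It can be
computed by parsing all words of length $m$. For $n>d$, put
\[
B_n=\max\Bigl\{0,\ \max_{n\le m\le3n}\frac{\log(81m^2A_m)}{m-d}\Bigr\}.
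\]
Define polynomials by $P_0=0$ and $P_j(m)=m^2\bigl(q+r^2mP_{j-1}(m)^2\bigr)$.

\medskip
\noindent{\bf Theorem 3.} {\em For every context-free grammar with an infinite
language and every $n>d$,
\[
0\le B_n-\beta_c\le\frac{d\log q+\log\bigl(729\,rn^2P_r(3n)\bigr)}{n-d}.
\]
In particular, $\beta_c$ can be computed from the grammar to any prescribed
accuracy.}

\medskip
The proof is given in Appendix~B. The theorem gives approximations only. It does
not decide whether $\beta_c=1$.

\section{Summary and Outlook}

Two features of the zeta model of \cite{Merhav} behave differently for real
codes. The divergence of the mean energy, and with it the equivalence of
ensembles, holds for every context-free code. The critical exponent changes: for
irreducible binary prefix codes with $\beta_c=1$, the variance exponent is $3/2$
instead of $2$. Both conclusions were reached without an equation for the
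partition function, which is why ambiguity does no harm.

The main open case is that of grammars that are both ambiguous and reducible. For
prefix codes of this kind satisfying (\ref{kappa}), we know only that
$1\le\kappa\le3/2$. We expect that $\kappa=1$ is impossible, so that no pushdown
automaton can match the Elias $\omega$ code. Our proof does not extend, because it
uses the fact that the variables below the recursive component generate words of
bounded length. It would also be of interest to extend Theorem~2 to all uniquely
decodable codes, and to obtain bounds on the individual coefficients $a_n$.

\section*{Appendix A}

\noindent{\it Proof of Theorem 2}

\medskip
Assume $\beta_c=1$. By Kraft's inequality, $\mu(L(Y))\le2^d$ for every variable
$Y$. The code $L$ is a finite union of finite concatenations of letters and
languages of recursive variables. Hence some recursive variable $X$ generates a
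language with critical point $1$. By irreducibility, the language of every
recursive variable injects into $L(X)$ by adding a fixed prefix and suffix. So
the upper bound in (\ref{main2}) will follow from
\begin{equation}
\label{goal}
\mu\{x\in L(X):|x|\ge n\}\le Cn^{-1/2}.
\end{equation}
In this appendix, $x$ denotes a word.

Discard the variables that cannot be reached from $X$, and call the remaining
non-recursive variables \emph{short}. A short variable cannot reach a recursive
one, since irreducibility would then make it recursive. So short variables
generate only words of length at most some constant $b\ge1$. Nodes of parse trees
are called recursive or short according to their labels.

\subsection*{A.1\quad Three properties of the grammar}

A derivation $Y\der uY'v$ is a parse tree with one unexpanded leaf $Y'$. Call it
\emph{lean} if $Y,Y'$ are recursive and every subtree hanging to the right of the
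path from $Y$ to $Y'$ has a short root. Let $F_l$ be the set of words $uyv$ such
that, for some $Y,Y'$, there is a lean derivation $Y\der uY'v$ with $|v|=l$ and
$y\in L(Y')$.

\medskip
\noindent{\bf Lemma 1.} {\em $\mu(F_l)\le Ce^{-cl}$.}

\medskip
\noindent{\em Proof.} We use a finite-size argument of Hammersley's type
\cite{Hammersley}. Let $g(l)$ be the sum of $2^{-|uv|}$ over the quadruples
$(Y,Y',u,v)$ with $|v|=l$ that have a lean derivation. For fixed $Y,Y',l$, the map
$(u,v)\mapsto uw_{Y'}v$ is injective. Therefore
\[
g(l)\le r2^d\sum_Y\mu\{w\in L(Y):|w|>l\},
\]
so $g$ is bounded and tends to zero. Choose $m\ge1$ with
$\sum_{i=m}^{m+b-1}g(i)\le\frac12$.

For $l\ge m+b$, cut a lean derivation at the first node of its path at which the
right subtrees above have total length at least $m$. That length is less than
$m+b$, and both parts are lean. Hence
$g(l)\le\sum_{i=m}^{m+b-1}g(i)g(l-i)$. Iterating shows that $g$ decays
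exponentially. Finally, $\mu(F_l)\le2^dg(l)$. $\Box$

\medskip
\noindent{\bf Lemma 2.} {\em The set $V=\{v:X\der uXv\mbox{ for some }u\}$ has
infinite mass.}

\medskip
\noindent{\em Proof.} Let $\sigma(m)$ be the mass of the words of length $m$ that
are suffixes of words in $\bigcup_YL(Y)$. We first show that $\sigma(m)>1/(40m)$
for all large $m$.

Let $Q$ consist of all words of $\bigcup_YL(Y)$ and all words $u$ with
$Y\der uY'$ for some $Y,Y'$. Since $uw_{Y'}\in L(Y)$, we have $\mu(Q)<\infty$.
Let $m$ be so large that
\[
\mu(Q)\cdot\mu\{u\in Q:|u|>m\}\le1/16,
\]
and suppose that $\sigma(m)\le1/(40m)$. Fix a parse tree for each $w\in L(X)$ of
length $n\ge20m$. Call a node \emph{big} if it spans more than $m$ letters, and
let $B$ be the number of big nodes that are left children.

Suppose that $B>n/(20m)$. Distinct left children end at distinct positions. So $w$
has more than $n/(20m)$ positions that end one of the words counted by
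$\sigma(m)$. In a uniformly random word, the number of such positions has mean at
most $n/(40m)$, and changing one letter changes it by at most $m$. By the bounded
differences inequality \cite{McDiarmid}, these $w$ have total mass at most
$\exp\{-n/(800m^4)\}$.

Suppose instead that $B\le n/(20m)$. From the root and from each big left child,
follow right children until reaching a node that is not big. The word $w$ is
tiled by the $B+1$ final nodes of these paths and by the non-big left children
hanging from them. The latter form at most $2B+1$ runs of consecutive left
children, and any consecutive part of a run spells a word of $Q$. Cut each run
greedily into pieces with lengths in $(m,2m]$ and a remainder of length at most
$m$.

This writes $w$ as a concatenation of $k\ge n/(2m)$ words of $Q$. At most
$3B+2\le n/(4m)\le k/2$ of them have length at most $m$. Such words $w$ have total
mass at most
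\[
\sum_{k\ge n/(2m)}2^k\,16^{-k/2}.
\]
In both cases the mass is exponentially small in $n$. This is impossible, because
$L(X)$ has critical point $1$. Hence $\sum_m\sigma(m)=\infty$.

Short variables contribute only finitely many suffixes. Consider a nonempty
suffix of a word of $L(Y)$, with $Y$ recursive, and let $Y'$ label the lowest
recursive node above its first letter. The suffix consists of at most $b$ letters,
then possibly the word spanned by the right child of that node, and then a word
$v$ with $Y\der uY'v$. The first two parts range over sets of finite mass. So for
some $Y,Y'$ the set of these $v$ has infinite mass. Composing with fixed
derivations from $X$ to $Y$ and from $Y'$ to $X$ proves the lemma. $\Box$

\medskip
Call a word $z$ a \emph{stopper} if, for every $x\in L(X)$, the word $xz$ is not a
prefix of any word of $L(X)$. Stoppers are nonempty, and every extension of a
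stopper is a stopper.

\medskip
\noindent{\bf Lemma 3.} {\em There is a stopper $v_0$ such that every recursive
variable $Y$ has a derivation
\begin{equation}
\label{branch}
Y\der u_Y\,X\,v_0\,X\,v_Y
\end{equation}
with $u_Y$ nonempty.}

\medskip
\noindent{\em Proof.} Let $S\der u_*Xv_*$. Then $z=v_*0$ is a stopper: if $xz$ were
a prefix of $x'\in L(X)$, the codeword $u_*xv_*$ would be a proper prefix of the
codeword $u_*x'v_*$.

There are $v,v'\in V$ such that $vz$ is a prefix of $v'$. Otherwise, the words of
$Vz$ with lengths in any one residue class modulo $|z|$ would form a prefix code,
contrary to Lemma~2. Let $X\der uXv$ and $X\der u'Xv'$. We claim that $v'$ is a
stopper. Indeed, if $xv'$ were a prefix of $x'$ with $x,x'\in L(X)$, then $(uxv)z$
would be a prefix of $ux'v$. Both $uxv$ and $ux'v$ lie in $L(X)$, so this is
impossible.

Next, some rule has two recursive variables on its right side. Otherwise the
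recursive nodes of each parse tree form a path. Every word of $L(X)$ then has the
form $uyv$ with $|y|\le2b$, where all subtrees on both sides of the path are
short. The proof of Lemma~1 uses only finiteness of masses, so its mirror image
also holds. The two together show that $\mu\{x\in L(X):|x|\ge n\}$ decays
exponentially, a contradiction.

By irreducibility, we thus have $X\der u_1Xv_1Xv_2$ for some words $u_1,v_1,v_2$.
Using this twice gives
\[
X\der u_1w_Xv_1\,X\,v_2\der u_1w_Xv_1u_1u'\,X\,v'v_1\,X\,v_2v_2 .
\]
Take $v_0=v'v_1$, and precede this derivation by one from $Y$ to $X$. $\Box$

\subsection*{A.2\quad Nested trials}

Let $\omega$ be an infinite sequence of independent fair bits, and write
$\omega(i,j]$ for its bits $i+1,\ldots,j$. For recursive $Y$, put
$R_Y=u_YL(X)v_0$.

A \emph{trial} of type $Y$ started at time $j$ stops at the first time $t$ at
which either $\omega(j,t]\in R_Y$, in which case it \emph{succeeds}, or
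$\omega(j,t]$ is not a prefix of a word of $R_Y$, in which case it \emph{fails}.
It is \emph{running} from time $j$ until just before it stops, possibly forever.
Since $v_0$ is a stopper,
\begin{equation}
\label{running}
\begin{array}{l}
\mbox{if $\omega(j,t]=u_Yy$ and $y$ is a prefix of a word of $L(X)$,}\\
\mbox{then the trial is running at time $t$.}
\end{array}
\end{equation}

Call $t$ \emph{open} for this trial if $\omega(j,t]=u_Yu$, where $X\der uY'v$ for
some recursive $Y'$ and some $v$. At an open time at which it has no running
child, the trial starts a \emph{child}. This is a trial of type $Y'$, with $Y'$
chosen by a fixed rule that depends only on $u$. Children start their own
children in the same way. At each time, stops are processed before starts. The
\emph{family} of a trial consists of the trial and all its descendants.

Suppose a child of type $Y'$ has read a prefix $p$ of a word of $R_{Y'}$. By
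(\ref{branch}), $up$ is a prefix of a word of $L(X)$, so the parent is running by
(\ref{running}). If $p\in R_{Y'}$, then $X\der upXv_{Y'}v$, so the current time is
open for the parent. This proves two facts.
\begin{itemize}
\item[(a)] A parent never stops before its child. In particular, the trials
running at any time form a chain.
\item[(b)] When a child succeeds, its parent is still running and starts a new
child at that same time.
\end{itemize}

Start a \emph{root} trial of type $X$ at time $0$. Let $\tau\le\infty$ be its
stopping time, let $K\le\infty$ be the size of its family, and let $E$ be the event
that it succeeds. The words $u_Y$ are nonempty, so at most one trial starts at
each time. Hence $K\le\tau$.

\medskip
\noindent{\bf Lemma 4.} {\em For all $0<h<1$,
\[
\bE\bigl[K(1-h)^{K-1};E\bigr]\cdot\bE\bigl[1-(1-h)^K\bigr]\le C .
\]}

\noindent{\em Proof.} Mark each time independently with probability $h$, and call a
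trial marked if its starting time is. Let $\calF_t$ be generated by
$\omega(0,t]$ and the marks at times before $t$. Whether a trial starts at $t$,
and its type, are determined by $\calF_t$. Given its type, the evolution and the
marks of its family are independent of $\calF_t$.

Let $\delta=\bE[1-(1-h)^K]$ be the probability that the family of the root
contains a marked trial. Let $\theta=h\,\bE[K(1-h)^{K-1};E]$ be the probability
that the root succeeds with exactly one marked trial in its family. Trials of all
types behave identically once they have read their initial words $u_Y$. So for a
trial of any type, the corresponding probabilities are at least $\gamma\delta$
and $\gamma\theta$, where $\gamma=\min_Y2^{-|u_Y|}$.

Call a trial \emph{early} if no trial started before it is marked. There is one
marked early trial if any trial is marked, and none otherwise. Hence the expected
number of early trials is $\delta/h$. Call an early trial \emph{good} if it
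succeeds and its family contains exactly one marked trial. The number $J$ of good
trials satisfies
\begin{equation}
\label{Jlow}
\bE J\ge\gamma\theta\delta/h .
\end{equation}

The family of every good trial contains the first marked trial, so the good trials
form a chain. By (a) and (b), they succeed at distinct times $t_1<t_2<\cdots$,
from the innermost outwards. Put $t_i=\infty$ for $i>J$. These are stopping times,
and $\Pr\{t_1<\infty\}\le\delta$.

If the trial that succeeds at $t_i$ is the root, then $t_{i+1}=\infty$. Otherwise,
by (b), its parent starts a fresh trial at $t_i$. With conditional probability at
least $\gamma\delta$, the fresh family contains a marked trial. In that case every
proper ancestor has two marked trials in its family and is not good. Thus
$\Pr\{t_{i+1}<\infty\}\le(1-\gamma\delta)\Pr\{t_i<\infty\}$, and
\[
\bE J\le\delta\sum_{i\ge0}(1-\gamma\delta)^i=1/\gamma .
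\]
Together with (\ref{Jlow}), this gives $\theta\delta/h\le\gamma^{-2}$. $\Box$

\medskip
It remains to compare the number of trials with the elapsed time. Fix $n\ge2$,
and put $\Lambda=\bE\min\{\tau,n\}$.

\medskip
\noindent{\bf Lemma 5.} {\em There is a constant $D_0$ such that, for every integer
$D\ge D_0$,
\[
\min\{\tau,n\}\le2D\min\{K,n\}+I_D ,
\]
where $I_D\ge0$ and $\bE I_D\le Ce^{-cD}\Lambda$.}

\medskip
\noindent{\em Proof.} Cut $[0,\min\{\tau,n\}]$ at every time at which a trial starts
or stops. This gives at most $2\min\{K,n\}$ intervals. Let $I_D$ be the total
length of those longer than $D$. The first inequality is then immediate.

Consider an interval $[t,t']$ of length $\Delta>D$. The innermost running trial is
the same throughout $[t,t')$, and none of these times is open for it. Say it has
type $Y$ and started at $j\le t$. Then $\omega(j,t'-1]$ is a prefix of $u_Yxv_0$
for some $x\in L(X)$. Place a parse tree of $x$ on the time axis, beginning at
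$j+|u_Y|$. Every time $p$ with
\begin{equation}
\label{window}
t+|u_Y|<p<t'-1-|v_0|
\end{equation}
is interior to $x$, and $x$ agrees with $\omega$ up to $p$. No recursive node
begins at such a $p$, since $p$ would then be open.

The word $x$ is tiled by the maximal subtrees with short roots and the recursive
nodes that span a single letter. Each tile has length at most $b$. Let
$p_1<\cdots<p_k$ be the tile boundaries satisfying (\ref{window}). If $D_0$ is
large, then $k\ge3$. Let $\nu_i$ be the node whose two children meet at $p_i$; it
is recursive.

The right child of $\nu_i$ begins at $p_i$, so it is short and is a tile.
Consequently, for $i<k$, the node $\nu_i$ ends at $p_{i+1}$. It is therefore
reached from the left child of $\nu_{i+1}$ by following right children. So the
path from $\nu_{k-1}$ down to $\nu_1$ is lean, and the subtrees to its right spell
$\omega(p_2,p_k]$. If $\nu_{k-1}$ begins at time $i$, we conclude that
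\[
\omega(i,p_k]\in F_l,\qquad l=p_k-p_2\ge\Delta-b_1,\qquad 0\le i<\min\{\tau,n\},
\]
where $b_1$ is a constant. We take $D_0>b_1$.

Different intervals give different times $p_k$. Hence
\[
I_D\le\sum_{i=0}^{n-1}{\bf 1}\{\tau>i\}\sum_{l\ge D-b_1}(l+b_1)\,
\#\{p:\omega(i,p]\in F_l\}.
\]
The event $\{\tau>i\}$ depends only on $\omega(0,i]$. The last count is independent
of it and has mean $\mu(F_l)$. Taking expectations and using Lemma~1 completes the
proof. $\Box$

\subsection*{A.3\quad Completion of the proof}

For $x\in L(X)$, let $E_x$ be the event that $\omega$ begins with $u_Xxv_0$. Its
probability is a constant times $2^{-|x|}$. By (\ref{running}), on $E_x$ the root
succeeds and $|x|<\tau\le|x|+C$. Since $v_0$ is a stopper, at most $|v_0|$ of these
events occur together. Therefore
\begin{equation}
\label{tailtau}
\mu\{x\in L(X):|x|\ge n\}\le C\Pr\{\tau\ge n\}\le C\Lambda/n .
\end{equation}
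For the same reasons, and by Theorem~1 applied to $L(X)$,
\begin{equation}
\label{low}
\bE\bigl[\tau e^{-\tau/n};E\bigr]\ge c\sum_{x\in L(X)}|x|\,2^{-|x|}e^{-|x|/n}
\ge c\sqrt n .
\end{equation}

Lemma~5, with a large fixed $D$, gives $\Lambda\le C\,\bE\min\{K,n\}$. Apply
Lemma~4 with $1-h=e^{-1/(2n)}$. Since $1-e^{-K/(2n)}\ge\min\{K,n\}/(3n)$, we obtain
\begin{equation}
\label{up}
\bE\bigl[Ke^{-K/(2n)};E\bigr]\le Cn/\Lambda .
\end{equation}
On $E$, Lemma~5 and $K\le\tau$ give, for every $D\ge D_0$,
\[
\tau e^{-\tau/n}\le\min\{\tau,n\}\,e^{-\tau/(2n)}\le2DKe^{-K/(2n)}+I_D .
\]
Take expectations on $E$, use (\ref{low}) and (\ref{up}), and write
$\Lambda=y\sqrt n$. The result is
\[
c\le\frac{CD}{y}+Cy\,e^{-cD}\qquad\mbox{for all integers }D\ge D_0 ,
\]
with constants independent of $n$. With $D=\lceil\sqrt y\,\rceil$, the right side
tends to zero as $y\to\infty$. So $y$ is bounded, that is, $\Lambda\le C\sqrt n$.
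By (\ref{tailtau}), this proves (\ref{goal}) and the upper bound in (\ref{main2}).

For the lower bound, write $U(n)=\sum_{m\ge n}a_m2^{-m}$. Theorem~1 and the upper
bound give, for every $T\ge2$,
\[
c\sqrt{Tn}\le\sum_mm\,a_m2^{-m}e^{-m/(Tn)}\le\sum_{j=1}^{n}U(j)+Tn\,U(n)
\le C\sqrt n+Tn\,U(n).
\]
A sufficiently large constant $T$ yields $U(n)\ge cn^{-1/2}$. $\Box$

\section*{Appendix B}

\noindent{\it Proof of Theorem 3}

\medskip
We combine the balanced cut of a parse tree \cite{LSH} with the repetition of
self-embedding derivations. A similar pair of estimates was used by Bui \cite{Bui}
for the growth of bilinear maps.

{\em First inequality.} Put $\xi=2^{B_n}\ge1$. By definition,
\begin{equation}
\label{ind}
A_k\le\frac{\xi^{k-d}}{81k^2}
\end{equation}
for $n\le k\le3n$. We extend this to $k>3n$ by induction.

In a parse tree of a word of length $k$, descend through the larger child until
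reaching a node that spans $m\le2k/3$ letters. Then $m>k/3$. If the node has label
$W$, replace the word it spans by $w_W$. The new word has length
$m'=k-m+|w_W|$. Both $m$ and $m'$ lie strictly between $k/3$ and $k$, because
$d<n<k/3$. The original word is determined by $W$, these two words, and the place
of the replacement. There are at most $k$ values of $m$ and at most $k$ places, so
\[
A_k\le k^2\max_m\ \frac{\xi^{m-d}}{9k^2}\cdot\frac{\xi^{k-m}}{9k^2}
=\frac{\xi^{k-d}}{81k^2}.
\]
Thus (\ref{ind}) holds for all $k\ge n$, and $\beta_c\le B_n$.

{\em Second inequality.} Put $\lambda=2^{\beta_c}\ge1$. Suppose there are $g$ pairs
$(u,v)$ with $X\der uXv$, $|u|=i$ and $|v|=i'$. Composing $k$ such pairs gives
$g^k$ distinct words of $L$, all of the same length $k(i+i')+O(1)$. Hence
$g\le\lambda^{i+i'}$.

We claim that, for any set of $j$ variables, at most $P_j(m)\lambda^m$ words of
length $m$ have a parse tree with root $X$ that uses only these variables. This is
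trivial for $j=0$. For $j\ge1$, choose a node labeled $X$ with no proper descendant
labeled $X$. The part of the tree outside this node gives a pair $(u,v)$ as above,
with at most $m^2$ choices for the two lengths. The node itself produces either a
letter or two subtrees that avoid $X$. In the second case there are at most $r^2$
rules and at most $m$ ways to divide the length. The recursion defining $P_j$ now
proves the claim by induction.

It follows that $A_m\le rP_r(m)\lambda^m$. Substituting this in the definition of
$B_n$, and using $\beta_c\le\log q$, gives the second inequality. $\Box$

\begin{thebibliography}{99}

\bibitem{AN} M.~Aizenman and C.~M.~Newman, ``Tree graph inequalities and critical
behavior in percolation models,'' {\em J.~Stat.\ Phys.}, vol.~36, 1984.

\bibitem{AKS} L.~Allison, A.~Konagurthu and D.~Schmidt, ``On universal codes for
integers: Wallace tree, Elias omega and variations,'' arXiv preprint, 2019.

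\bibitem{BD} C.~Banderier and M.~Drmota, ``Formulae and asymptotics for
coefficients of algebraic functions,'' {\em Combin.\ Probab.\ Comput.}, vol.~24,
2015.

\bibitem{BFG} A.~Bovier, J.~Fr\"ohlich and U.~Glaus, ``Branched polymers and
dimensional reduction,'' in {\em Critical Phenomena, Random Systems, Gauge
Theories}, North-Holland, 1986.

\bibitem{BKKV} T.~Br\'azdil, S.~Kiefer, A.~Ku\v{c}era and I.~Huta\v{r}ov\'a
Va\v{r}ekov\'a, ``Runtime analysis of probabilistic programs with unbounded
recursion,'' {\em J.~Comput.\ Syst.\ Sci.}, vol.~81, 2015.

\bibitem{BG} M.~R.~Bridson and R.~H.~Gilman, ``Context-free languages of
sub-exponential growth,'' {\em J.~Comput.\ Syst.\ Sci.}, vol.~64, 2002.

\bibitem{Bui} V.~Bui, ``Growth of bilinear maps III: Decidability,'' arXiv
preprint, 2022.

\bibitem{CS} N.~Chomsky and M.~P.~Sch\"utzenberger, ``The algebraic theory of
context-free languages,'' in {\em Computer Programming and Formal Systems},
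North-Holland, 1963.

\bibitem{Elias} P.~Elias, ``Universal codeword sets and representations of the
integers,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~21, 1975.

\bibitem{Flajolet} P.~Flajolet, ``Analytic models and ambiguity of context-free
languages,'' {\em Theoret.\ Comput.\ Sci.}, vol.~49, 1987.

\bibitem{FS} P.~Flajolet and R.~Sedgewick, {\em Analytic Combinatorics}, Cambridge
University Press, 2009.

\bibitem{GU} S.~Ginsburg and J.~Ullian, ``Preservation of unambiguity and inherent
ambiguity in context-free languages,'' {\em J.~ACM}, vol.~13, 1966.

\bibitem{Hammersley} J.~M.~Hammersley, ``Percolation processes: lower bounds for
the critical probability,'' {\em Ann.\ Math.\ Statist.}, vol.~28, 1957.

\bibitem{HU} T.~N.~Hibbard and J.~Ullian, ``The independence of inherent ambiguity
from complementedness among context-free languages,'' {\em J.~ACM}, vol.~13, 1966.

\bibitem{Incitti} R.~Incitti, ``The growth function of context-free languages,''
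{\em Theoret.\ Comput.\ Sci.}, vol.~255, 2001.

\bibitem{Kaminger} F.~P.~Kaminger, ``The noncomputability of the channel capacity
of context-sensitive languages,'' {\em Inform.\ Control}, vol.~17, 1970.

\bibitem{Kuich} W.~Kuich, ``On the entropy of context-free languages,''
{\em Inform.\ Control}, vol.~16, 1970.

\bibitem{LSH} P.~M.~Lewis, R.~E.~Stearns and J.~Hartmanis, ``Memory bounds for
recognition of context-free and context-sensitive languages,'' {\em Proc.\ 6th
Symp.\ Switching Circuit Theory and Logical Design}, 1965.

\bibitem{McDiarmid} C.~McDiarmid, ``On the method of bounded differences,'' in
{\em Surveys in Combinatorics}, Cambridge University Press, 1989.

\bibitem{Merhav} N.~Merhav, ``Statistical physics of coding for the integers,''
arXiv:2604.00858, 2026.

\bibitem{Tutte} W.~T.~Tutte, ``A census of planar maps,'' {\em Canad.\ J.~Math.},
vol.~15, 1963.

\bibitem{WP} C.~S.~Wallace and J.~D.~Patrick, ``Coding decision trees,''
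{\em Machine Learning}, vol.~11, 1993.

\end{thebibliography}

\end{document}
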